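\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\mL}{\mathcal L}
\newcommand{\mA}{\mathcal A}
\newcommand{\mS}{\mathcal S}
\newcommand{\mE}{\mathcal E}
\newcommand{\mC}{\mathcal C}
\newcommand{\mK}{\mathcal K}

\begin{document}

\title{Sharp finite-time comparison for perturbations of reversible samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rey-Bellet and Spiliopoulos proved that adding a negative definite operator or an antisymmetric operator to the generator of a reversible sampler cannot lower the large deviations rate function of its ergodic averages. This concerns infinitely long runs. We find the sharp form of the comparison for runs of finite length, for stationary continuous-time Markov processes and bounded observables. A perturbed run of length $t$ retains at least the fraction $t/(t+s)$ of the Cram\'er rate function of a reference run of length $s$. If the perturbed process is reversible or is a diffusion, the fraction is $2t/(s+\sqrt{s^2+4t^2})$. Both constants are optimal, and the asymptotic theorem follows in the limit. More generally, we give a necessary and sufficient condition on a continuous nonnegative weight for the weighted ergodic average to satisfy such a comparison for all samplers in either class. As an application we obtain the optimal exponents in the comparison of exit probabilities.
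\end{abstract}

\maketitle

\noindent\textbf{Keywords:} Monte Carlo sampling, Irreversibility, Peskun ordering, Large deviations, Finite-time bounds, Exit times

\section{Introduction}\label{S:Intro}

To compute the mean of a bounded observable $f$ under a probability distribution $\pi$, one runs a Markov process $X$ that preserves $\pi$ and forms the average
\[
\mu_t(f)=\frac1t\int_0^t f(X(r))\,dr .
\]
All processes in this paper start from $\pi$. We measure the error of the average by
\[
\Lambda_t(f)=\log\E\, e^{\mu_t(f)},\qquad \tilde I_{f,t}(\ell)=\sup_{\beta\in\R}\{\beta\ell-\Lambda_t(\beta f)\}.
\]
For one run, $\Prob(\mu_t(f)\ge\ell)\le e^{-\tilde I_{f,t}(\ell)}$ when $\ell\ge\int f\,d\pi$. For the mean of many independent runs, $\tilde I_{f,t}$ is the exact rate function, by Cram\'er's theorem. Our question is how $\tilde I_{f,t}$ compares with the same quantity for a reversible reference sampler $X_0$ of which $X$ is a perturbation.

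The answer as $t\to\infty$ is well known. Orderings of asymptotic variances go back to Peskun and Tierney \cite{Peskun,Tierney}, and irreversible perturbations were analyzed in \cite{Bierkens,DLP,HHS,RS15}. Rey-Bellet and Spiliopoulos \cite{RS16} treated general generators $\mL=\mL_0+\mS+\mA$, with $\mS$ symmetric and negative definite and $\mA$ antisymmetric. They showed that the spectral gap, the asymptotic variance and the large deviations rate function of $\mL$ are at least as good as those of $\mL_0$. Later work extends such orderings to other dynamics; see for example \cite{AWWZ,AL}.

At finite time, Wu's inequality \cite{Wu} bounds $t^{-1}\Lambda_t(tf)$ by the top of the spectrum of $\mL_0+f$. It therefore compares a finite run of $X$ with an infinite run of $X_0$. Other bounds are expressed through a spectral gap, a singular value gap or a functional inequality \cite{BGR,CG,Lezaud,Xu}. For exit times, means and Laplace transforms are compared in \cite{HKM,HM}. To our knowledge, the sharp comparison between two runs of finite length has not been determined, either for rate functions or for exit probabilities.

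Our main result, Theorem \ref{T:main}, compares a weighted average of $X$ over $[0,t]$ with the plain average of $X_0$ over $[0,s]$. It identifies exactly the continuous weights $w\ge0$ for which
\begin{equation}\label{Eq:main}
\log\E\exp\int_0^t w(r)f(X(r))\,dr\ \le\ \alpha\,\log\E\exp\Big(\frac1s\int_0^s f(X_0(r))\,dr\Big),\qquad \alpha=\int_0^t w(r)\,dr,
\end{equation}
holds for every reference sampler, every perturbation and every bounded $f$. Inequality \eqref{Eq:main} says that the estimator $\alpha^{-1}\int_0^t w f(X)\,dr$ retains the fraction $\alpha$ of the reference rate function. The largest possible fractions are as follows.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{l|c|c}
 &\text{all perturbations}&X\text{ reversible or a diffusion}\\ \hline
\text{plain average}& t/(t+s)&2t/\big(s+\sqrt{s^2+4t^2}\big)\\
\text{best weighted average}&1-e^{-t/s}&\tanh(t/s)
\end{array}
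\]

Three consequences stand out. First, letting $s\to\infty$ gives Wu's inequality, and then letting $t\to\infty$ gives the variance and large deviations orderings of \cite{RS16} for bounded observables. The finite-time inequality itself needs no spectral gap, compactness or large deviations principle. Second, at finite time a perturbation can do harm, and we know by how much. For $s=t$ the worst factor is $1/2$ in general, and $(\sqrt5-1)/2$ for reversible processes and diffusions. Third, the last row of the table gives the optimal exponents for comparing the probabilities that the two runs never leave a given set (Theorem \ref{T:exit}). We do not revisit the spectral gap estimate of \cite{RS16}, which already holds at every time, or the cases of equality studied there.

The upper bounds use tools from the theory of hypercontractivity. These are Gross's differentiation of an $L^q$ norm with a moving exponent \cite{Gross}, the Stroock--Varopoulos inequality and its irreversible version \cite{DSC}, and the complex interpolation argument that turns a semigroup bound into an entropy inequality \cite{BGL,SHK}. What is new is the condition on the weight, together with the examples that prove it necessary.

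Section \ref{S:Pert} describes the perturbations. Section \ref{S:General} states the results and proves the inequalities. Optimality is proved for Markov chains in Section \ref{S:Chains} and for diffusions in Section \ref{S:Diff}.

\section{Perturbations of a reversible sampler}\label{S:Pert}

Let $(E,\pi)$ be a probability space. A \emph{sampler} is a progressively measurable, time-homogeneous Markov process $X$ on $E$, stationary with law $\pi$, whose semigroup $T_r$ is strongly continuous on $L^2(\pi)$. Its generator is $\mL$, with domain $D(\mL)$.

The reference sampler $X_0$ is reversible, with generator $\mL_0$. We write $\mu^0_s$, $\Lambda^0_s$ and $\tilde I^0_{f,s}$ for the quantities attached to it. Its Dirichlet form is $\mE_0(u)=\|(-\mL_0)^{1/2}u\|_2^2$, set to $+\infty$ outside the form domain. This functional is convex and lower semicontinuous on $L^2(\pi)$.

\begin{definition}\label{D:pert}
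A sampler $X$ is a \emph{perturbation} of $X_0$ if
\begin{equation}\label{Eq:dom}
\mE_0(u)\le\langle u,-\mL u\rangle\qquad\text{for all real }u\in D(\mL).
\end{equation}
It is a \emph{diffusion} if $r\mapsto u(X(r))$ has a continuous modification for every $u\in D(\mL)$.

The class $\mC_1$ consists of all pairs $(X_0,X)$ satisfying \eqref{Eq:dom}, on all state spaces. The class $\mC_2\subset\mC_1$ consists of the pairs in which $X$ is reversible or is a diffusion.
\end{definition}

By lower semicontinuity it is enough to check \eqref{Eq:dom} on a core of $\mL$. In particular it holds when $\mL=\mL_0+\mS+\mA$ on a core, with $\langle u,\mS u\rangle\le0$ and $\langle u,\mA u\rangle=0$. This is the setting of \cite{RS16}.

\begin{example}[Markov chains]
On a finite state space, raise the jump rates of $X_0$ while keeping detailed balance, and then add a circulation that preserves $\pi$. The resulting pair is in $\mC_1$. Without the circulation it is in $\mC_2$.
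\end{example}

\begin{example}[Langevin dynamics]
On a compact Riemannian manifold without boundary let $\pi\propto e^{-U}dx$ and
\[
\mL_0=\Delta-\nabla U\cdot\nabla,\qquad \mL=\nabla\cdot\Sigma\nabla-\Sigma\nabla U\cdot\nabla+C\cdot\nabla,
\]
with smooth coefficients, $\Sigma\ge I$ and $\operatorname{div}(Ce^{-U})=0$. Smooth functions form a core, so \eqref{Eq:dom} holds. The pair is in $\mC_2$ whatever the drift $C$. Indeed, realize $X$ as the strong solution of a stochastic differential equation. Then $u(X(r))-\int_0^r\mL u(X(v))\,dv$ is a martingale for the filtration generated by $X(0)$ and a Brownian motion, so it has a continuous modification.
\end{example}

\section{General theory of the comparison at finite time}\label{S:General}

Throughout, $s,t>0$. A \emph{weight} is a continuous function $w:[0,t]\to[0,\infty)$, and its \emph{mass} is $\alpha=\int_0^tw$.

\begin{theorem}[Exponential moments]\label{T:main}
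Let $w$ be a weight.
\begin{enumerate}
\item[(i)] Inequality \eqref{Eq:main} holds for all pairs in $\mC_1$ and all bounded measurable $f$ if and only if
\begin{equation}\label{Eq:W1}
\int_a^b w(r)\,dr\le 1-\frac s2\big(w(a)+w(b)\big)\qquad\text{for all }0\le a\le b\le t.
\end{equation}
\item[(ii)] It holds for all pairs in $\mC_2$ and all bounded measurable $f$ if and only if
\begin{equation}\label{Eq:W2}
sw\le1\quad\text{and}\quad\int_a^b w(r)\,dr\le\frac{\sqrt{1-sw(a)}+\sqrt{1-sw(b)}}2\qquad\text{for all }0\le a\le b\le t.
\end{equation}
\end{enumerate}
If \eqref{Eq:W1} fails, there is a counterexample to \eqref{Eq:main} among finite irreducible Markov chains with $\mL=\mL_0+\mA$. If \eqref{Eq:W2} fails, there are counterexamples among smooth elliptic diffusions on a two-dimensional torus, both with $\mL=\mL_0+\mA$ and with $\mL=\mL_0+\mS$.
\end{theorem}

We first draw the consequences, and give the proofs afterwards.

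\subsection{Large deviations and variance}

\begin{corollary}[Ergodic averages]\label{C:plain}
Let
\[
\alpha_1=\frac t{t+s},\qquad \alpha_2=\frac{2t}{s+\sqrt{s^2+4t^2}}.
\]
For $i=1,2$, every pair in $\mC_i$, every bounded measurable $f$ and every $\ell\in\R$,
\[
\Lambda_t(\alpha_i f)\le\alpha_i\Lambda^0_s(f)\qquad\text{and}\qquad\tilde I_{f,t}(\ell)\ge\alpha_i\,\tilde I^0_{f,s}(\ell).
\]
Neither statement remains true with a larger constant in place of $\alpha_i$.
\end{corollary}

\begin{proof}
For $w\equiv\alpha/t$, conditions \eqref{Eq:W1} and \eqref{Eq:W2} read $\alpha\le1-\alpha s/t$ and $\alpha^2\le1-\alpha s/t$. These mean $\alpha\le\alpha_1$ and $\alpha\le\alpha_2$. By Legendre duality, the first inequality for all multiples of $f$ is equivalent to the second for all $\ell$.
\end{proof}

To recover the asymptotic results, apply the corollary with $i=1$ to $(t+s)f$:
\[
\frac1t\Lambda_t(tf)\le\frac{\Lambda^0_s((t+s)f)}{t+s}\le\frac{\Lambda_s^0(sf)+t\|f\|_\infty}{t+s}.
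\]
Thus $t^{-1}\Lambda_t(tf)\le\liminf_{s\to\infty}s^{-1}\Lambda^0_s(sf)$ for every $t$. The limiting cumulant generating functions are therefore ordered, and so are their Legendre transforms, which are the rate functions compared in \cite{RS16}. Expanding the corollary to second order in $f$ gives
\[
t\operatorname{Var}\mu_t(f)\le(t+s)\operatorname{Var}\mu^0_s(f).
\]
Letting $s\to\infty$ and then $t\to\infty$ orders the asymptotic variances. We do not claim that the constant is optimal for the variance alone.

\subsection{Optimal weights and exit probabilities}

Put
\[
w_1(r)=\frac1s\,e^{-|2r-t|/s},\qquad w_2(r)=\frac1{s\cosh^2((2r-t)/s)}.
\]
Their masses on $[0,t]$ are $\alpha_1^*=1-e^{-t/s}$ and $\alpha_2^*=\tanh(t/s)$. For a measurable set $\Gamma$ write $\mu_t(\Gamma)=\mu_t(\1_\Gamma)$. The event $\mu_t(\Gamma)=1$ says that the run spends no time outside $\Gamma$.

\begin{theorem}[Optimal weights and exit probabilities]\label{T:exit}
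Let $i\in\{1,2\}$. The weight $w_i$ satisfies \eqref{Eq:main} for all pairs in $\mC_i$ and all bounded measurable $f$, and no weight of larger mass does. Moreover, for every pair in $\mC_i$ and every measurable $\Gamma\subset E$,
\begin{equation}\label{Eq:exit}
\Prob\big(\mu_t(\Gamma)=1\big)\le\Prob\big(\mu^0_s(\Gamma)=1\big)^{\alpha_i^*}.
\end{equation}
The exponent cannot be increased, even within the corresponding families of examples in Theorem \ref{T:main}.
\end{theorem}

Suppose that a reference run of length $s$ misses a region with probability $\epsilon\in(0,1/e)$. By \eqref{Eq:exit}, a perturbed run of length $s\log\log(1/\epsilon)$ misses it with probability at most $e\epsilon$. The examples below show that no fixed multiple of $s$ guarantees a bound of order $\epsilon$. A double logarithm also appears in Kozma's analysis of the spectral profile bound for mixing times \cite{Kozma}.

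\subsection{Proof of the inequalities}

Let $\mathcal P_b$ be the set of probability measures $\nu=\psi^2\pi$ with $\psi>0$ bounded and bounded away from zero. For such $\nu$ let
\[
H(\nu)=\int\psi^2\log\psi^2\,d\pi\ge0,\qquad I_0(\nu)=\mE_0(\psi)\ge0
\]
be the relative entropy and the Donsker--Varadhan functional of $X_0$. The two classes differ only through the functions
\[
c_1(\theta)=2\min(\theta,1-\theta),\qquad c_2(\theta)=4\theta(1-\theta).
\]
For finite chains the next lemma is in \cite{DSC}. We prove it under \eqref{Eq:dom}, with no further assumption on domains.

\begin{lemma}[Stroock--Varopoulos inequality]\label{L:SV}
Let $(X_0,X)\in\mC_i$ and $q>1$. If $u\in D(\mL)$ is positive, bounded and bounded away from zero, then
\[
\langle u^{q-1},-\mL u\rangle\ge c_i(1/q)\,\mE_0(u^{q/2}).
\]
\end{lemma}

\begin{proof}
For $v\in L^2(\pi)$ put $v_\epsilon=\epsilon^{-1}\int_0^\epsilon T_rv\,dr$. If $v\in D(\mL)$, then \eqref{Eq:dom} and convexity give
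\[
\|v\|_2^2-\|T_\epsilon v\|_2^2=2\int_0^\epsilon\langle T_rv,-\mL T_rv\rangle\,dr\ge2\epsilon\,\mE_0(v_\epsilon).
\]
The inequality between the outer terms extends to all $v\in L^2(\pi)$ by density and lower semicontinuity. The left side is the mean conditional variance of $v(X(\epsilon))$ given $X(0)$, and $v_\epsilon\to v$. Hence
\begin{equation}\label{Eq:short}
\mE_0(v)\le\liminf_{\epsilon\to0}\frac1{2\epsilon}\E(\xi-\eta)^2,\qquad \xi=v(X(0)),\quad\eta=v(X(\epsilon)).
\end{equation}

Take $v=u^{q/2}$ and $\theta=1/q$. By stationarity,
\[
\langle u^{q-1},-\mL u\rangle=\lim_{\epsilon\to0}\frac1\epsilon\E\,\Phi(\xi,\eta),\qquad
\Phi(\xi,\eta)=(1-\theta)\xi^2+\theta\eta^2-\xi^{2(1-\theta)}\eta^{2\theta}.
\]
In view of \eqref{Eq:short}, it suffices to show that $\E\Phi\ge\frac12c_i(\theta)\E(\xi-\eta)^2-o(\epsilon)$ along $\epsilon=1/n$.

As a function of $\theta$, $\Phi$ is concave, vanishes at $0$ and $1$, and equals $\frac12(\xi-\eta)^2$ at $\frac12$. So $\Phi\ge\frac12c_1(\theta)(\xi-\eta)^2$, which settles $i=1$.

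If $X$ is reversible, then $(\xi,\eta)$ is exchangeable. With $z=\log(\xi/\eta)$ and $m=1-2\theta$,
\[
\tfrac12\big(\Phi(\xi,\eta)+\Phi(\eta,\xi)\big)=\xi\eta(\cosh z-\cosh mz)\ge(1-m^2)\,\xi\eta(\cosh z-1)=\tfrac12c_2(\theta)(\xi-\eta)^2,
\]
as one sees by comparing power series.

If $X$ is a diffusion, we use Taylor's formula $\Phi=\frac12c_2(\theta)(\xi-\eta)^2+O(|\xi-\eta|^3)$, which is uniform on the range of $v$. Let $\Delta_k$, $1\le k\le n$, be the increments of $u(X)$ over the intervals $[(k-1)/n,k/n]$. By stationarity,
\[
n\,\E|\xi-\eta|^3\le C\,\E\Big[\max_k|\Delta_k|\sum_k\Delta_k^2\Big].
\]
The maximum is bounded and tends to zero almost surely. The process $u(X)$ is a continuous square-integrable martingale plus a process whose variation $\int_0^1|\mL u(X(r))|\,dr$ is square-integrable. The sums of squared increments of the martingale converge in $L^1$, so the sums $\sum_k\Delta_k^2$ are uniformly integrable. The right side therefore tends to zero.
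\end{proof}

\begin{lemma}[Lower bound for the reference sampler]\label{L:lower}
For bounded $f$ and $\nu\in\mathcal P_b$,
\[
\nu(f)-H(\nu)-sI_0(\nu)\le\Lambda_s^0(f).
\]
\end{lemma}

\begin{proof}
Let $\nu=\psi^2\pi$. We may assume $\mE_0(\psi)<\infty$. The operator $\mK=s\mL_0+f$ is real, self-adjoint and bounded above. By the Feynman--Kac formula, $e^{\mK/2}$ preserves positivity and $\|e^{\mK/2}\1\|_2^2=e^{\Lambda_s^0(f)}$. The function
\[
G(z)=\int\psi^{1-z}\,e^{z\mK}\psi^{1-z}\,d\pi
\]
is bounded and continuous on the strip $0\le\operatorname{Re}z\le1$ and analytic inside. For real $y$ we have $|G(\mathrm iy)|\le\|\psi\|_2^2=1$ and
\[
|G(1+\mathrm iy)|\le\|e^{\mK/2}\psi^{-\mathrm iy}\|_2^2\le\|e^{\mK/2}\1\|_2^2 .
\]
By the three lines theorem, $G(x)\le e^{x\Lambda^0_s(f)}$ for $0<x<1$. On the other hand, $e^{x\mK}\ge1+x\mK$ in the sense of forms, so
\[
G(x)\ge\int\psi^{2-2x}(1+xf)\,d\pi-xs\,\mE_0(\psi^{1-x}).
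\]
The contraction property of Dirichlet forms gives $\mE_0(\psi^{1-x})\le(\inf\psi)^{-2x}\mE_0(\psi)$. Subtract $1$, divide by $x$ and let $x\to0$.
\end{proof}

\begin{lemma}[Upper bound for the perturbed sampler]\label{L:upper}
Let $(X_0,X)\in\mC_i$, let $f$ be bounded, let $w$ be a $C^1$ weight and let $\theta:[0,t]\to(0,1)$ be Lipschitz. There are measures $\nu_r\in\mathcal P_b$ such that
\begin{equation}\label{Eq:upper}
\log\E\exp\int_0^tw(r)f(X(r))\,dr\le\int_0^t\Big[w(r)\nu_r(f)-\theta'(r)H(\nu_r)-c_i(\theta(r))I_0(\nu_r)\Big]dr .
\end{equation}
\end{lemma}

\begin{proof}
Let $u_r(x)=\E[\exp\int_r^tw(v)f(X(v))\,dv\mid X(r)=x]$. These functions take values in a fixed compact subset of $(0,\infty)$. By the Markov property,
\[
u_r=\1+\int_r^tw(v)\,T_{v-r}(fu_v)\,dv .
\]
A mild solution of a semilinear evolution equation is classical when the nonlinearity is continuously differentiable and the datum lies in the domain of the generator \cite[Theorem 6.1.5]{Pazy}. Since $\1\in D(\mL)$, it follows that $u_r\in D(\mL)$, that $r\mapsto u_r$ is $C^1$ in $L^2(\pi)$, and that $-\partial_ru_r=\mL u_r+w(r)fu_r$.

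Put $q=q(r)=1/(1-\theta(r))$, $F(r)=\log\|u_r\|_{q}$ and $\nu_r=u_r^q\,\pi/\int u_r^q\,d\pi$. The derivative of $\log\|u_r\|_q$ with respect to $1/q$ is $-H(\nu_r)$. Hence $F$ is Lipschitz and, for almost every $r$,
\[
F'(r)=\theta'(r)H(\nu_r)-w(r)\nu_r(f)+\frac{\langle u_r^{q-1},-\mL u_r\rangle}{\int u_r^q\,d\pi}.
\]
By Lemma \ref{L:SV} and the symmetry $c_i(1-\theta)=c_i(\theta)$, the last term is at least $c_i(\theta(r))I_0(\nu_r)$. Now integrate, using $F(t)=0$ and $\log\int u_0\,d\pi\le F(0)$.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem \ref{T:main}]
For $x\in[0,1]$ let $\gamma_1(x)=x/2$ and $\gamma_2(x)=(1-\sqrt{1-x})/2$. Then
\begin{equation}\label{Eq:gamma}
c_i(\theta)\ge x\quad\Longleftrightarrow\quad\gamma_i(x)\le\theta\le1-\gamma_i(x).
\end{equation}
Conditions \eqref{Eq:W1} and \eqref{Eq:W2} are the cases $i=1$ and $i=2$ of
\begin{equation}\label{Eq:W}
sw\le1,\qquad\gamma_i(sw(a))+\int_a^bw+\gamma_i(sw(b))\le1\quad\text{for }a\le b .
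\end{equation}
Since $\gamma_i$ is convex and vanishes at zero, $(1-\epsilon)w$ satisfies both inequalities with $1-\epsilon$ on the right. Every weight close enough to it in the uniform norm then satisfies them strictly. As \eqref{Eq:main} is preserved by uniform limits of weights, we may assume that $w$ is smooth and that $0<sw<1$.

Define
\[
\theta(r)=\max_{0\le a\le r}\Big\{\gamma_i(sw(a))+\int_a^rw\Big\}.
\]
The function $\theta(r)-\int_0^rw$ is the running maximum of a Lipschitz function. So $\theta$ is Lipschitz and $\theta'\ge w$ almost everywhere. The choice $a=r$ gives $\theta\ge\gamma_i(sw)$, and \eqref{Eq:W} gives $\theta\le1-\gamma_i(sw)$. Thus $0<\theta<1$ and $c_i(\theta)\ge sw$. By Lemma \ref{L:lower}, the integrand in \eqref{Eq:upper} is at most
\[
w(r)\big[\nu_r(f)-H(\nu_r)-sI_0(\nu_r)\big]\le w(r)\Lambda^0_s(f).
\]
Integration gives \eqref{Eq:main}.
\end{proof}

\begin{proof}[Proof of the inequalities in Theorem \ref{T:exit}]
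On the whole line $w_i$ is a probability density, and its distribution function $\theta$ satisfies $c_i(\theta)=sw_i$. By \eqref{Eq:gamma}, the sum in \eqref{Eq:W} is at most $\theta(a)+(\theta(b)-\theta(a))+(1-\theta(b))=1$. So $w_i$ satisfies \eqref{Eq:main} on $\mC_i$.

Let $w$ be any weight of mass $\alpha>0$ that satisfies \eqref{Eq:main} on $\mC_i$. Take $f=-M\1_{E\setminus\Gamma}$ and let $M\to\infty$. This gives \eqref{Eq:exit} with exponent $\alpha$, and in particular with $\alpha_i^*$. It also shows that $w_i$ has maximal mass, once the exponent in \eqref{Eq:exit} is known to be optimal.
\end{proof}

The lemmas also show when the loss can be avoided. Suppose that $X_0$ satisfies the logarithmic Sobolev inequality $H\le\tau I_0$. Taking $\theta\equiv\frac12$ and $w\equiv1/t$ in Lemma \ref{L:upper} and applying Lemma \ref{L:lower}, we get $\Lambda_t(f)\le\Lambda_s^0(f)$ for every perturbation as soon as $t\ge s+\tau$.

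\subsection{A criterion for optimality}

Our examples share one idea. The state includes a position on the circle $\T=\R/t\Z$. The reference sampler leaves this position almost frozen, while the perturbation can carry it once around the circle during $[0,t]$.

Fix a weight $w$, a continuous function $g$ on $\T$ and a number $J$. We say that a family of pairs \emph{realizes} $(g,J)$ if, for each large $N$, it contains a pair $(X_0,X)$ with the following property. There are a set $\Gamma$ and a measurable map $\Gamma\to\T$, through which $g$ is viewed as a function on $\Gamma$, such that
\begin{align}
\E\big[e^{N\mu_s^0(g)};\ \mu^0_s(\Gamma)=1\big]&\le C,\label{Eq:R1}\\
\E\big[e^{N\int_0^tw(r)g(X(r))dr};\ \mu_t(\Gamma)=1\big]&\ge\exp\Big(N\Big(\int_0^twg-J\Big)-o(N)\Big).\label{Eq:R2}
\end{align}
Here $C$ does not depend on $N$.

\begin{lemma}\label{L:crit}
Suppose that a family realizes $(g,J)$.
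\begin{enumerate}
\item[(a)] If \eqref{Eq:main} holds on the family for all bounded measurable $f$, then $\int_0^twg\le J$.
\item[(b)] If $g\equiv1$ and \eqref{Eq:exit} holds on the family with an exponent $\alpha>0$, then $\alpha\le J$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply \eqref{Eq:main} to the function equal to $Ng$ on $\Gamma$ and to $-M$ elsewhere, and let $M\to\infty$. This bounds the left side of \eqref{Eq:R2} by $C^\alpha$. For (b), the two estimates read $\Prob(\mu_s^0(\Gamma)=1)\le Ce^{-N}$ and $\Prob(\mu_t(\Gamma)=1)\ge e^{-NJ-o(N)}$. In both cases let $N\to\infty$.
\end{proof}

\section{Optimality for irreversible perturbations of Markov chains}\label{S:Chains}

We use a one-way Metropolis walk, in the spirit of \cite{DHN}, in which a rejected move leads to an additional state.

\begin{proposition}\label{P:chain}
Let $h:\T\to[0,\infty)$ be nonconstant, continuous and piecewise $C^1$, and suppose that $|h'|$ extends continuously to $\T$. For every weight, the finite irreducible chains with $\mL=\mL_0+\mA$ realize
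\[
g=h+\frac s2|h'|,\qquad J=h(0)+\frac12\int_\T|h'| .
\]
\end{proposition}

\begin{proof}
Let $m=e^{-Nh}$, $\delta=t/n$ with $n\ge3$, $\Gamma=\delta\Z/t\Z$ and $E=\Gamma\cup\{o\}$. For $x\in\Gamma$, let $X$ have the jump rates
\begin{gather*}
k(x,x+\delta)=\frac1\delta\min\Big(1,\frac{m(x+\delta)}{m(x)}\Big),\qquad k(x,o)=\frac1\delta\Big(1-\frac{m(x+\delta)}{m(x)}\Big)_+,\\
k(o,x)=\big(m(x)-m(x-\delta)\big)_+ .
\end{gather*}
Put $\pi(x)=\delta m(x)/Z_n$ and $\pi(o)=1/Z_n$, where $Z_n\to Z=1+\int_\T m\in[1,1+t]$. The probability flows into and out of $x\in\Gamma$ both equal $m(x)/Z_n$, so $\pi$ is invariant. The chain is irreducible for large $n$ because $m$ is not constant.

Let $\mL_0=(\mL+\mL^*)/2$, with the adjoint taken in $L^2(\pi)$. Then $\mA=\mL-\mL_0$ is antisymmetric, and the rates of $X_0$ from $x\in\Gamma$ are
\[
k_0(x,x\pm\delta)=\frac1{2\delta}\min\Big(1,\frac{m(x\pm\delta)}{m(x)}\Big),\qquad
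k_0(x,o)=\frac1{2\delta}\sum_\pm\Big(1-\frac{m(x\pm\delta)}{m(x)}\Big)_+ .
\]

Fix $N$ and let $n\to\infty$. Until it reaches $o$, each chain is a walk on $\Gamma$ killed at its rate of jumping to $o$. The killing rates are bounded uniformly in $n$. Away from the finitely many corners of $h$, we have locally uniformly
\[
k_0(\cdot,o)\to\tfrac12N|h'|,\qquad k(\cdot,o)\to N(h')_+ .
\]

The unkilled reference walk $\xi$ jumps by $\pm\delta$ at rates $1/(2\delta)+O(1)$. Its drift and its variance per unit time are therefore $O(\delta)$. By Doob's inequality, $\sup_{r\le s}|\xi(r)-\xi(0)|\to0$ in probability, uniformly in the starting point. By bounded convergence, the left side of \eqref{Eq:R1} satisfies
\[
\sum_{x\in\Gamma}\frac{\delta m(x)}{Z_n}\,\E_x\exp\int_0^s\Big(\frac Ns g(\xi(r))-k_0(\xi(r),o)\Big)dr\ \longrightarrow\ \frac1Z\int_\T e^{N(-h+g-s|h'|/2)}\,dx=\frac tZ\le t .
\]

The unkilled perturbed walk has drift $1+O(\delta)$ and variance $O(\delta)$ per unit time. Started from $x$, it follows $r\mapsto x+r$ in the same sense. The left side of \eqref{Eq:R2} thus converges to
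\[
\frac1Z\int_\T\exp\Big(N\Big[-h(x)+\int_0^tw(r)g(x+r)\,dr-\int_\T(h')_+\Big]\Big)dx .
\]
Since $\int_\T(h')_+=\frac12\int_\T|h'|$, the bracket equals $\int_0^twg-J$ at $x=0$. It is continuous in $x$, so the last display is at least $\exp(N(\int_0^twg-J)-o(N))$. Choosing $n=n(N)$ large enough gives \eqref{Eq:R1} and \eqref{Eq:R2}.
\end{proof}

\begin{proof}[Proof of necessity in Theorem \ref{T:main}(i) and of optimality in Theorem \ref{T:exit} for $i=1$]
Suppose that \eqref{Eq:main} holds for these chains, and let $0<a<b<t$. Take a smooth $h$ that equals $1$ on $[a,b]$, vanishes outside $[a-\epsilon,b+\epsilon]\subset(0,t)$, and is monotone on the two remaining intervals. Then $J=1$, and as $\epsilon\to0$,
\[
\int_0^twg\to\int_a^bw+\frac s2\big(w(a)+w(b)\big).
\]
Lemma \ref{L:crit}(a) gives \eqref{Eq:W1} for these $a,b$. The other cases follow by continuity.

For the exit probabilities take $h(r)=1-e^{-2\min(r,t-r)/s}$ on $[0,t]$. Then $g\equiv1$ and $J=h(t/2)=1-e^{-t/s}$, and Lemma \ref{L:crit}(b) applies.
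\end{proof}

\section{Optimality for reversible and irreversible perturbations of diffusions}\label{S:Diff}

On a torus with coordinates $(x,y)$, where $x\in\T$, consider
\begin{equation}\label{Eq:torus}
\mL_0=\kappa\,\partial_x^2+\lambda(x)\Big(\frac1N\partial_y^2-U'(y)\partial_y\Big),\qquad\pi\propto e^{-NU(y)}\,dx\,dy,
\end{equation}
with $\kappa>0$, smooth $\lambda>0$ and smooth $U$. This diffusion is elliptic and reversible. We perturb it by the drift $\mA=\partial_x$ or by the extra noise $\mS=\partial_x^2$. Both pairs are in $\mC_2$.

\begin{proposition}\label{P:diff}
Let $h,j:\T\to(0,\infty)$ be smooth. For every weight, each of the two families $\mL=\mL_0+\partial_x$ and $\mL=\mL_0+\partial_x^2$, with $\mL_0$ of the form \eqref{Eq:torus}, realizes
\[
g=h+sj,\qquad J=h(0)+\int_\T\Big(j+\frac{(h')^2}{16j}\Big).
\]
\end{proposition}

\begin{proof}
Put $\phi=\sqrt{2h}$ and $\lambda=2j/h$. We first work on the cylinder $\T\times\R$, with $\kappa=0$, $U(y)=y^2/2$ and $\Gamma=\{y>\phi(x)\}$. We view $g$ as a function of $x$.

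\emph{Step 1: the reference process.} The first coordinate stays at its initial value $x$. Given $x$, the second coordinate $Y$ is a centered Gaussian process with covariance $N^{-1}e^{-\lambda|r-r'|}$, where $\lambda=\lambda(x)$. On $[0,s]$ let
\[
\rho=\tfrac12(\delta_0+\delta_s)+\tfrac12\lambda\,dr,\qquad\text{of mass }|\rho|=1+\lambda s/2 .
\]
Direct integration gives $\int e^{-\lambda|r-r'|}\rho(dr')=1$ for $r\in[0,s]$. So $\int Y\,d\rho$ has variance $|\rho|/N$, and
\[
\Prob\big(Y\ge\phi(x)\text{ on }[0,s]\bigm| x\big)\le\Prob\Big(\int Y\,d\rho\ge|\rho|\phi(x)\Bigm| x\Big)\le e^{-N|\rho|\phi(x)^2/2}=e^{-Ng(x)} .
\]
Consequently
\begin{equation}\label{Eq:closed}
\E\big[e^{N\mu^0_s(g)};\ X_0(r)\in\overline\Gamma\text{ for all }r\le s\big]\le1 .
\end{equation}

\emph{Step 2: the perturbed process.} Write $X=(\Xi,Y)$. The process $\Xi$ is a rotation at unit speed or a Brownian motion on $\T$, with a uniform starting point. In both cases the event
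\[
\Omega_\epsilon=\Big\{\sup_{r\le t}\operatorname{dist}(\Xi(r),r)<\epsilon\Big\}
\]
has a positive probability that does not depend on $N$. Given $\Xi$, the process $Y$ is centered Gaussian, with $\operatorname{Var}Y(0)=1/N$ and
\[
dY=-\lambda(\Xi)Y\,dr+\sqrt{2\lambda(\Xi)/N}\,dB .
\]
Thus $\sqrt NY$ is a standard stationary Ornstein--Uhlenbeck process run for a time at most $t\max\lambda$. For large $N$ we therefore have $\Prob(\sup_{r\le t}|Y|<\epsilon\mid\Xi)\ge\frac12$, uniformly in $\Xi$.

Let $\phi_\epsilon(r)=\phi(r)+(1+\|\phi'\|_\infty)\epsilon$. The Cameron--Martin formula, the symmetry of the ball and Jensen's inequality give
\[
\Prob\Big(\sup_{r\le t}|Y-\phi_\epsilon|<\epsilon\Bigm|\Xi\Big)\ge\frac12\exp\Big(-N\Big[\frac{\phi_\epsilon(0)^2}2+\int_0^t\frac{(\phi_\epsilon'+\lambda(\Xi)\phi_\epsilon)^2}{4\lambda(\Xi)}\,dr\Big]\Big).
\]
On the intersection of this event with $\Omega_\epsilon$, the path stays in $\Gamma$ and $\int_0^twg(X)\,dr=\int_0^twg+O(\epsilon)$. On $\Omega_\epsilon$ the bracket equals, up to $O(\epsilon)$,
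\[
\frac{\phi(0)^2}2+\int_\T\Big(\frac{(\phi')^2}{4\lambda}+\frac{\phi\phi'}2+\frac{\lambda\phi^2}4\Big)=J .
\]
Here we used $\phi\phi'=h'$ and $\lambda\phi^2=4j$. Since $\epsilon$ is arbitrary,
\begin{equation}\label{Eq:open}
\E\big[e^{N\int_0^twg(X)dr};\ X(r)\in\Gamma\text{ for all }r\le t\big]\ge\exp\Big(N\Big(\int_0^twg-J\Big)-o(N)\Big).
\end{equation}

\emph{Step 3: passage to the torus.} Fix $N$. For large $R$ let $y$ range over $\R/4R\Z$. Choose a smooth $U$ that equals $y^2/2$ on $[-R,R]$ and is at least $R^2/2$ elsewhere. Take $\kappa=1/R$ and $\Gamma_R=\{\phi(x)<y<R\}$.

As $R\to\infty$, the initial law converges in total variation to that on the cylinder. On $\{|y|<R\}$ the stochastic differential equations differ from those on the cylinder only by the noise $\sqrt{2\kappa}\,dB'$ in $x$, where $B'$ is an independent Brownian motion. By continuous dependence on the coefficients, the processes stay in $\{|y|<R\}$ up to time $\max(s,t)$ with probability tending to one, and they converge in law to those on the cylinder in the uniform topology.

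The exponentials in \eqref{Eq:closed} and \eqref{Eq:open} are bounded continuous functions of the path. The event in \eqref{Eq:closed} is closed and the event in \eqref{Eq:open} is open. Also, a continuous path with $\mu^0_s(\Gamma_R)=1$ stays in the closure of $\Gamma_R$. By the portmanteau theorem, for $R=R(N)$ large enough the set $\Gamma_R$ satisfies \eqref{Eq:R1} with $C=2$, and the left side of \eqref{Eq:R2} is at least half the left side of \eqref{Eq:open}.
\end{proof}

\begin{proof}[Proof of necessity in Theorem \ref{T:main}(ii) and of optimality in Theorem \ref{T:exit} for $i=2$]
Suppose that \eqref{Eq:main} holds on one of the two families. By Lemma \ref{L:crit}(a),
\[
\int_0^twh\le h(0)+\int_0^t\Big((1-sw)j+\frac{(h')^2}{16j}\Big)
\]
for all smooth positive $h,j$ on $\T$. By bounded approximation, $j$ may be any continuous positive function on $[0,t]$. If $sw>1$ on some interval, making $j$ large there gives a contradiction. Hence $sw\le1$.

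Now choose $j=(|h'|+\epsilon)/(4\sqrt{1-sw+\epsilon})$ and let $\epsilon\to0$. We obtain
\[
\int_0^twh\le h(0)+\frac12\int_0^t\sqrt{1-sw}\;|h'| .
\]
This extends to smooth $h\ge0$ by adding a small constant. The approximations of $\1_{[a,b]}$ used in Section \ref{S:Chains} then give \eqref{Eq:W2}.

For the exit probabilities take $h=1-z^2$ and $j=z^2/s$, with $z:\T\to(0,1)$ smooth. Then $g\equiv1$ and
\[
J=1-z(0)^2+\int_0^t\Big(\frac{z^2}s+\frac s4(z')^2\Big).
\]
For $z_0\in(0,1)$, let $z$ approximate in $H^1(\T)$, by mollification, the function
\[
z_*(r)=z_0\,\frac{\cosh((2r-t)/s)}{\cosh(t/s)},\qquad 0\le r\le t.
\]
Since $z_*''=4z_*/s^2$ on $(0,t)$, the integral tends to $\frac s4[z_*z_*']_0^t=z_0^2\tanh(t/s)$. Letting $z_0\to1$ makes $J$ arbitrarily close to $\tanh(t/s)$. Lemma \ref{L:crit}(b) completes the proof.
\end{proof}

\section{Conclusions}

We have determined how much of the asymptotic advantage of reversible and irreversible perturbations is guaranteed for stationary runs of finite length. For bounded observables, the plain average retains an explicit fraction of the reference rate function, and the worst-case loss is of order $s/t$ when $t$ is large compared with $s$. Tapering the average makes this loss exponentially small in $t/s$. The constants are optimal in each of the two classes. For diffusions, an irreversible drift has the same worst case as a reversible perturbation, whereas irreversible jumps can be strictly worse.

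Our bounds are worst-case statements, and they do not measure the gain from a well-chosen perturbation. We have also left open the sharp constants in discrete time, and the case in which the reference run is itself weighted.

\begin{thebibliography}{99}

\bibitem{AWWZ} P. Ali, X. Wang, Y. Wang and L. Zhu, Accelerating non-smooth and heavy-tailed sampling, arXiv:2610.11139.

\bibitem{AL} C. Andrieu and S. Livingstone, Peskun--Tierney ordering for Markovian Monte Carlo: beyond the reversible scenario, \emph{Ann. Statist.} 49 (2021), 1958--1981.

\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.

\bibitem{BGR} R. Bebon, A. Godec and A. Rohde, Concentration of additive functionals of Stratonovich-type, arXiv:2609.01581.

\bibitem{Bierkens} J. Bierkens, Non-reversible Metropolis--Hastings, \emph{Stat. Comput.} 26 (2016), 1213--1228.

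\bibitem{CG} P. Cattiaux and A. Guillin, Deviation bounds for additive functionals of Markov processes, \emph{ESAIM Probab. Stat.} 12 (2008), 12--29.

\bibitem{DHN} P. Diaconis, S. Holmes and R. M. Neal, Analysis of a nonreversible Markov chain sampler, \emph{Ann. Appl. Probab.} 10 (2000), 726--752.

\bibitem{DSC} P. Diaconis and L. Saloff-Coste, Logarithmic Sobolev inequalities for finite Markov chains, \emph{Ann. Appl. Probab.} 6 (1996), 695--750.

\bibitem{DLP} A. B. Duncan, T. Leli\`evre and G. A. Pavliotis, Variance reduction using nonreversible Langevin samplers, \emph{J. Stat. Phys.} 163 (2016), 457--491.

\bibitem{Gross} L. Gross, Logarithmic Sobolev inequalities, \emph{Amer. J. Math.} 97 (1975), 1061--1083.

\bibitem{HKM} L.-J. Huang, K.-Y. Kim and Y.-H. Mao, Variational principles for the exit time of non-symmetric diffusions, arXiv:2006.16446.

\bibitem{HM} L.-J. Huang and Y.-H. Mao, Variational principles of hitting times for non-reversible Markov chains, \emph{J. Math. Anal. Appl.} 468 (2018), 959--975.

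\bibitem{HHS} C.-R. Hwang, S.-Y. Hwang-Ma and S.-J. Sheu, Accelerating diffusions, \emph{Ann. Appl. Probab.} 15 (2005), 1433--1444.

\bibitem{Kozma} G. Kozma, On the precision of the spectral profile, \emph{ALEA} 3 (2007), 321--329.

\bibitem{Lezaud} P. Lezaud, Chernoff and Berry--Ess\'een inequalities for Markov processes, \emph{ESAIM Probab. Stat.} 5 (2001), 183--201.

\bibitem{Pazy} A. Pazy, \emph{Semigroups of Linear Operators and Applications to Partial Differential Equations}, Springer, 1983.

\bibitem{Peskun} P. H. Peskun, Optimum Monte-Carlo sampling using Markov chains, \emph{Biometrika} 60 (1973), 607--612.

\bibitem{RS15} L. Rey-Bellet and K. Spiliopoulos, Irreversible Langevin samplers and variance reduction: a large deviations approach, \emph{Nonlinearity} 28 (2015), 2081--2103.

\bibitem{RS16} L. Rey-Bellet and K. Spiliopoulos, Improving the convergence of reversible samplers, \emph{J. Stat. Phys.} 164 (2016), 472--494.

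\bibitem{SHK} B. Simon and R. H{\o}egh-Krohn, Hypercontractive semigroups and two dimensional self-coupled Bose fields, \emph{J. Funct. Anal.} 9 (1972), 121--180.

\bibitem{Tierney} L. Tierney, A note on Metropolis--Hastings kernels for general state spaces, \emph{Ann. Appl. Probab.} 8 (1998), 1--9.

\bibitem{Wu} L. Wu, A deviation inequality for non-reversible Markov processes, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 36 (2000), 435--445.

\bibitem{Xu} R. Xu, Singular-value gap of nonreversible Markov processes, arXiv:2606.01683.

\end{thebibliography}

\end{document}
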